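# A short proof of the equilibrium results for finite-horizon pricing competition with unit capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Several sellers, each holding one perishable unit, post prices over a finite horizon. The numbers of buyers in different periods are independent, identically distributed and not always zero. Waiting is costly, because profits are discounted or because a period may bring no buyer. Fadavi (2022) showed that the duopoly has a unique subgame perfect equilibrium, that the oligopoly has a unique symmetric one, and that under binary demand the two lowest prices coincide. We derive all three statements from two elementary lemmas, with no case analysis of supports or mass points. The same argument shows that every equilibrium gives each seller her option value. It also excludes asymmetric equilibria among $N$ sellers when each of the demand levels $1,\dots,N-1$ and "at least $N$" has positive probability, as under Poisson demand.

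**Keywords:** Bertrand–Edgeworth competition, subgame perfect equilibrium, mixed strategy, price dispersion.

## 1 Introduction

A seat or a hotel room that is unsold at the deadline earns nothing. Its owner must weigh a sale today against the chance of a better sale after some rivals have sold out. Fadavi [6] studies this trade-off for sellers with one unit each and a random flow of buyers. The main result of [6] is an explicit equilibrium, which is unique in a duopoly and unique among symmetric equilibria in an oligopoly. The proof treats four markets separately. Most of it locates the ends of the price supports and excludes mass points, case by case.

We give one argument for all four markets. We measure a seller's profit as a *gain* over her option value, and prove two facts:

1. A positive gain does not fall when rivals become less likely to be served first.
2. Every equilibrium gain is zero.

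In a symmetric equilibrium, the second fact becomes a linear equation for a seller's price in terms of her quantile. Solving it proves uniqueness. Ties need no separate treatment, because the tie-breaking lottery is built into the quantile.

Section 2 discusses earlier work. Section 3 sets out the model and the results, and Section 4 proves them. Section 5 gives two examples, and Section 6 concludes.

## 2 Related Literature

Our tools come from one-period games, and the model comes from work on dynamic pricing.

### 2.1 Static Models

Baye, Kovenock and de Vries [2] show that Varian's model of sales has one equilibrium with two firms, and a continuum of asymmetric equilibria with more. Our second example adapts their construction. The same authors characterize the equilibria of the all-pay auction [3], and Barut and Kovenock [1] allow several prizes. Johnen and Ronayne [8] show, in a general model of price comparison, that equilibrium is unique exactly when some consumers see precisely two prices. Ghosh and Sarkar [7] find a unique symmetric equilibrium in a spectrum market with unit capacities.

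We use three standard ideas from this literature. A seller can undercut a tie, she can imitate a rival's lowest prices, and the seller who is served last earns no rent. The randomized quantile with which we express these ideas is the distributional transform of statistics; see Rüschendorf [11]. Our monotonicity lemma is an elementary relative of the variation-diminishing property [9]. Everything we need is proved below.

### 2.2 Dynamic Models

Dudey [5] studies a capacity-constrained duopoly with known demand. Martínez-de-Albéniz and Talluri [10] allow random arrivals and express equilibrium prices through the sellers' reservation values.

The closest works are Sun [12] and Fadavi [6]. Sun introduced the present model with an infinite horizon and found its unique symmetric Markov perfect equilibrium. The option value and the form of the price distribution are his. Fadavi adapts his arguments to a finite horizon, and leaves open whether the oligopoly with general demand has asymmetric equilibria.

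Our contribution is a shorter proof of the results of [6]. As a by-product, we answer that question for demand with full support, in line with the static results of [1, 8].

## 3 Methodology

Sellers observe all past play and randomize independently. Their strategies may depend on the whole history.

**Definition.** A strategy profile is a *subgame perfect Nash equilibrium* (SPNE) if it is a Nash equilibrium after every history. It is *symmetric* if, after every history, all remaining sellers use the same price distribution.

### 3.1 The Model and Notation

There are $N$ sellers with one unit each, and $T$ periods. In each period the remaining sellers simultaneously post prices in $[0,\infty)$. Then $D$ buyers arrive, independently of the prices and of the past. Each buyer takes the cheapest available unit if its price is at most $\bar p$, and leaves in any case. Ties are broken uniformly at random. Sellers maximize expected discounted revenue. We write:

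- $\bar p>0$: the reservation price;
- $\delta\in(0,1]$: the discount factor;
- $q_k=\Pr(D=k)$ and $Q_k=\Pr(D\ge k)$;
- $(n,t)$: the state with $n$ sellers and $t$ periods left.

Throughout, we assume
$$q_0<1,\qquad\text{and}\qquad \delta<1\ \text{ or }\ q_0>0. \tag{1}$$
Uniqueness fails trivially without (1). If $q_0=1$, every price is optimal. If $\delta=1$ and $q_0=0$, a lone seller with two periods left is indifferent between selling and waiting.

The *option value* $V$ is defined by $V(n,0)=0$ and, for $n,t\geq1$,
$$V(n,t)=\mathbb E[c_D],\qquad c_k=\begin{cases}\delta V(n-k,t-1), & k<n,\\ \bar p, & k\ge n.\end{cases} \tag{2}$$
We suppress the dependence of $c_k$ on the state, and put $P^*_{n,t}=\mathbb E[c_D\mid D\ge1]$.

**Proposition 3.1.** *In every SPNE, after every history leading to state $(n,t)$, each remaining seller has expected profit $V(n,t)$.*

#### 3.1.1 Duopoly and Oligopoly Competition with Binary Demand

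**Proposition 3.2.** *Let $q_0+q_1=1$. A profile is an SPNE if and only if the following holds after every history. A lone seller posts $\bar p$. If $n\ge2$, all prices are almost surely at least $P^*_{n,t}=\delta V(n-1,t-1)$, and at least two sellers post $P^*_{n,t}$ with probability one.*

Thus the duopoly has a unique equilibrium. In an oligopoly, the gap between the two lowest prices, which is the dispersion measure of [4], is zero.

#### 3.1.2 General Demand Model

Fix a state $(n,t)$. For $0\le x<1$, let $S_x$ be a binomial variable with parameters $n-1$ and $x$, independent of $D$, and let $Z_k(x)=\Pr(S_x\le k)$. Define
$$G(x)=\mathbb E[c_D\mid D>S_x]=\frac{Q_n\bar p+\sum_{k=1}^{n-1}q_kZ_{k-1}(x)\,\delta V(n-k,t-1)}{Q_n+\sum_{k=1}^{n-1}q_kZ_{k-1}(x)}. \tag{3}$$
The denominator $w(x)=\Pr(D>S_x)$ is positive, since it is at least $(1-q_0)(1-x)^{n-1}$.

**Lemma 3.3.** *The function $G$ is either constant or strictly increasing.*

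Let $W_{n,t}$ be the distribution function of $G(X)$, where $X$ is uniform on $[0,1)$. It describes a single price if $G$ is constant, and otherwise equals $G^{-1}$ on the range of $G$. Its support begins at $G(0)=P^*_{n,t}$, and ends at $\bar p$ if $Q_n>0$. This is the strategy of [6, Proposition 3.9], where the two infinite sums in the formula for $G$ should start at $N$.

#### 3.1.3 Duopoly Competition with General Demand

**Proposition 3.4.** *For $N=2$ there is exactly one SPNE, and it prescribes $W_{n,t}$ in every state. If $q_1>0$ and $Q_2>0$, then*
$$W_{2,t}(p)=1-\frac{Q_2(\bar p-p)}{q_1\bigl(p-\delta V(1,t-1)\bigr)},\qquad P^*_{2,t}\le p\le\bar p. \tag{4}$$

#### 3.1.4 Oligopoly Competition with General Demand

**Proposition 3.5.** *For all $N$ and $T$:*

*(a) playing $W_{n,t}$ in every state is an SPNE;*

*(b) it is the only symmetric SPNE;*

*(c) if $q_1,\dots,q_{N-1}$ and $Q_N$ are all positive, it is the only SPNE.*

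Proposition 3.11 of [6] proposes another sufficient condition for symmetry, namely that all supports have the same lower end. That auxiliary statement is false, as Section 5 shows. Part (c) replaces it.

## 4 Appendix

We first set up a one-period game and state two lemmas about it. In every state,
$$0\le c_0\le c_1\le\dots\le c_{n-1}<\bar p=c_n=c_{n+1}=\cdots. \tag{5}$$
This is clear for $t=1$. Suppose it holds at $t$ for all $n$. Adding a seller shifts the sequence $(c_k)$ one place to the right, so $0\le V(n+1,t)\le V(n,t)$. Also $\delta V(n,t)\le\delta\bigl(q_0c_0+(1-q_0)\bar p\bigr)<\bar p$ by (1). These two facts give (5) at $t+1$.

**The one-period game.** In the game $\Gamma(n,t)$, the $n$ sellers post prices once. A seller who sells receives her price. One who does not receives $c_m$, where $m$ is the number of units sold. Her *gain* is her expected payoff minus $\mathbb E[c_D]$.

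Posting $\bar p$ always pays at least $c_D$. Posting more pays $c_m$ with $m\le\min(D,n-1)$, which is at most $c_D$ and less than $\bar p$. Hence:

> (∗) Equilibrium gains are nonnegative. A price above $\bar p$ gains at most zero, and it is strictly worse than $\bar p$ if posting $\bar p$ would sell with positive probability.

Suppose a seller posts $p\le\bar p$ and has $s$ rivals ahead of her in the order of service. She sells if $D>s$, and otherwise exactly $D$ units are sold. Her gain is therefore
$$g_p(s)=\sum_{k>s}q_k(p-c_k),\qquad 0\le s\le n-1.$$
Note that
$$g_p(s)\le p,\qquad g_p(n-1)\le0,\qquad g_p(s)-g_p(s+1)=q_{s+1}(p-c_{s+1}). \tag{6}$$
For $\mathbf x\in[0,1]^{n-1}$, let $h_p(\mathbf x)$ be the mean of $g_p(s)$ when the rivals are ahead independently, with probabilities given by $\mathbf x$. This is a polynomial in $(p,\mathbf x)$, symmetric in $\mathbf x$. It is affine in each coordinate of $\mathbf x$, with slope at most $\bar p$ in absolute value by (6). By (3),
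$$h_p(x,\dots,x)=w(x)\bigl(p-G(x)\bigr),\qquad 0\le x<1. \tag{7}$$

**Positions.** To break ties, give each seller $i$ an independent uniform number $\tau_i\in[0,1]$ after she has chosen her price $p_i$. Sellers are served in the lexicographic order of their *positions* $Y_i=(p_i,\tau_i)$. Given a mixed profile and a position $y=(p,\tau)$, put
$$F_i(y)=\Pr(Y_i<y),\qquad X_i=F_i(Y_i),\qquad H_i(y)=h_p\bigl((F_j(y))_{j\ne i}\bigr).$$
We use $H_i$ only for $p\le\bar p$. Seller $i$'s gain from such a price is $\int_0^1H_i(p,\tau)\,d\tau$.

If a random position $Y$ has no atoms and has distribution function $F$, then $F(Y)$ is uniform on $[0,1]$. Indeed, $\mathbb E[F(Y)^k]$ is the probability that $Y$ exceeds $k$ independent copies of itself, which is $1/(k+1)$. In particular, *each $X_i$ is uniform, even if the prices have mass points.*

**Lemma 4.1.** *Let $0\le p\le\bar p$, and let $\mathbf x\le\mathbf x'$ coordinatewise, with $\mathbf x\ne\mathbf x'$.*

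*(i) If $h_p(\mathbf x')>0$, then $h_p(\mathbf x)\ge h_p(\mathbf x')$.*

*(ii) If $q_1,\dots,q_{n-1},Q_n>0$ and $h_p(\mathbf x')\ge0$, then $h_p(\mathbf x)>h_p(\mathbf x')$.*

**Lemma 4.2.** *In every equilibrium of $\Gamma(n,t)$, each seller $i$ has gain zero, and $H_i\le0$. If $p_i\le\bar p$ almost surely, then $H_i(Y_i)=0$ almost surely.*

**A.1 Proof of Lemma 4.1.** (i) Call a finite sequence $a$ *falling* if $a(s+1)>0$ implies $a(s)\ge a(s+1)$. The sequence $g_p$ is falling: if $g_p(s+1)>0$, then $p>c_k\ge c_{s+1}$ for some $k>s+1$, and (6) applies.

If $a$ is falling and $\xi\in[0,1]$, then $b(s)=(1-\xi)a(s)+\xi a(s+1)$ is falling too. Indeed, $b(s+1)>0$ forces $a(s+1)>0$. Then $a(s)\ge a(s+1)\ge a(s+2)$, and so $b(s)\ge b(s+1)$.

It suffices to lower one coordinate at a time. Averaging over the other $n-2$ rivals in turn leaves a falling pair $a(0),a(1)$. As a function of the remaining coordinate $\xi$, we have $h_p=(1-\xi)a(0)+\xi a(1)$. If this is positive for some $\xi$, then $a(0)\ge a(1)$, so lowering $\xi$ does not reduce it.

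(ii) Use instead the property that $a(s+1)\ge0$ implies $a(s)>a(s+1)$. The sequence $g_p$ has it: as $Q_n>0$, the inequality $g_p(s+1)\ge0$ gives $p\ge\mathbb E[c_D\mid D>s+1]>c_{s+1}$, and $q_{s+1}>0$ in (6). Averaging preserves it, since $b(s+1)\ge0$ forces $a(s+1)\ge0$ and hence $a(s)>a(s+1)>a(s+2)$. The final pair has a nonnegative average, so $a(0)>a(1)$. ∎

**A.2 Proof of Lemma 4.2.** Let $u_i\ge0$ be seller $i$'s equilibrium gain. If $H_i(p,\tau)>0$, then $p>0$ by (6), and
$$H_i(p,\tau)\le H_i(p,0)\le u_i.$$
The first inequality is Lemma 4.1(i). The second holds because $H_i(p,0)$ is the limit of the gains from prices increasing to $p$. Thus $H_i\le u_i$ everywhere. If $p_i\le\bar p$ almost surely, then $u_i=\mathbb E[H_i(Y_i)]$, and therefore
$$H_i(Y_i)=u_i\quad\text{almost surely.} \tag{8}$$

It remains to show that the gains are zero. Suppose $u_i>0$. Then $p_i\le\bar p$ almost surely by (∗), so (8) holds. For $j\ne i$, the argument lists of $H_i(Y_i)$ and $H_j(Y_i)$ differ in just one entry, which is $F_j(Y_i)$ in the first and $X_i$ in the second. Lower this entry to $0$, using Lemma 4.1(i), and then raise it to $X_i$, using the bound on the slope. This gives
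$$u_j\ge H_j(Y_i)\ge u_i-\bar pX_i\quad\text{almost surely.}$$
Since $X_i$ is uniform, $u_j\ge u_i$. Exchanging the roles of the sellers shows that all have the same gain $u>0$, and that (8) holds for all of them.

The last position $Y=\max_jY_j$ has no atoms and has distribution function $F=\prod_jF_j$. By (6), a seller gains at most $\bar p$, and at most zero when she is last. Hence $H_j(y)\le\bar p\,(1-F(y))$ for every $j$. Applying (8) to whichever seller is last gives $u\le\bar p\,(1-F(Y))$ almost surely. This is impossible, because $F(Y)$ is uniform. ∎

**A.3 Proof of Proposition 3.1.** We use induction on $t$, the case $t=0$ being trivial. Suppose play is subgame perfect from the next period on. A seller who remains after $m$ sales then has continuation value $\delta V(n-m,t-1)=c_m$, whatever the history. So the current period is the game $\Gamma(n,t)$, and by Lemma 4.2 each of its equilibria pays $\mathbb E[c_D]=V(n,t)$. ∎

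The same induction shows that *a profile is an SPNE if and only if, after every history, it prescribes an equilibrium of the current game $\Gamma(n,t)$.* The remaining proofs therefore concern only this game.

**A.4 Proof of Proposition 3.2.** A lone seller gains $Q_1(p-\bar p)$ from $p\le\bar p$, so by (∗) she posts $\bar p$. Let $n\ge2$, so that $P^*_{n,t}=c_1<\bar p$. For $c_1<p\le\bar p$, Lemma 4.2 gives
$$0\ge H_i(p,0)=q_1(p-c_1)\prod_{j\ne i}\Pr(p_j\ge p).$$
The product therefore vanishes. Letting $p\downarrow c_1$ shows that every seller has a rival whose price is almost surely at most $c_1$. So there are at least two such sellers. An arriving buyer is then always served, and the gains add up to $q_1\mathbb E[\min_jp_j-c_1]$. This sum is zero, so $\min_jp_j=c_1$ almost surely. The stated conditions follow.

Conversely, under those conditions every seller faces a rival who posts $c_1$. She gains zero from any price $p\ge c_1$, and at most zero from a lower one. ∎

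**A.5 Proof of Lemma 3.3.** Suppose $x<x'$ and $G(x)>G(x')$. With $p=G(x)\in[0,\bar p]$, equation (7) gives $h_p(x',\dots,x')>0=h_p(x,\dots,x)$, contrary to Lemma 4.1(i). So $G$ is nondecreasing. Being a rational function, it is constant or strictly increasing. ∎

**A.6 Proof of Propositions 3.4 and 3.5.** We begin with the three parts of Proposition 3.5.

(a) Let all of a seller's rivals use $W_{n,t}$. By (7), every price $G(x)$ gains zero: either $G$ is strictly increasing and each rival is ahead with probability $x$, or $G$ is constant and (7) vanishes at every quantile. A price below $G(0)$ puts her first and gains $w(0)(p-G(0))<0$. Any other price puts her last, and gains at most zero by (6) and (∗). So $W_{n,t}$ is a best response.

(b) A symmetric equilibrium has no mass above $\bar p$. Otherwise posting $\bar p$ would sell with positive probability, and (∗) would be contradicted. All the $F_j$ coincide, so Lemma 4.2 and (7) give
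$$0=H_i(Y_i)=w(X_i)\bigl(p_i-G(X_i)\bigr)\quad\text{almost surely.} \tag{9}$$
Thus $p_i=G(X_i)$ with $X_i$ uniform, and $p_i$ has distribution $W_{n,t}$.

(c) The hypothesis of Lemma 4.1(ii) on demand holds for every $n\le N$. Take any equilibrium. Since $Q_n>0$, all prices are at most $\bar p$ by (∗). For $j\ne i$, Lemma 4.2 gives $H_i(Y_i)=0\ge H_j(Y_i)$ almost surely. As in A.2, the two argument lists differ only in the entries $F_j(Y_i)$ and $X_i$. Lemma 4.1(ii) therefore forces
$$F_j(Y_i)\le X_i\quad\text{almost surely.}$$
Taking expectations gives $\Pr(Y_j<Y_i)\le\frac12$, and likewise $\Pr(Y_i<Y_j)\le\frac12$. These probabilities add up to one, so both bounds are equalities. Hence $F_j(Y_i)=X_i$ almost surely for all $j$, and (9) applies again.

For Proposition 3.4, existence is part (a). Uniqueness is part (c) if $q_1,Q_2>0$, and Proposition 3.2 if $Q_2=0$. If $q_1=0$, a price $p\le\bar p$ gains $Q_2(p-\bar p)$ regardless of any rival's price, so by (∗) the only best response is $\bar p$. Finally, (4) comes from solving
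$$h_p(x)=q_1(1-x)(p-c_1)+Q_2(p-\bar p)=0$$
for $x$. ∎

## 5 Numerical Results

**A unique equilibrium.** Let $N=3$, $T=2$, $\bar p=40$, $\delta=0.9$ and $(q_0,q_1,q_2,q_3)=(0.2,0.6,0.1,0.1)$. In the opening period, $(c_0,c_1,c_2,c_3)=(3.6,7.2,28.8,40)$. By Proposition 3.5(c) the SPNE is unique. Each seller expects $V(3,2)=11.92$, and the opening price has quantile function
$$G(x)=\frac{4.32(1-x)^2+2.88(1-x^2)+4}{0.6(1-x)^2+0.1(1-x^2)+0.1},$$
which rises from $14$ to $40$.

At the price $14$, the gains from being first, second and last are $0$, $-4.08$ and $-2.6$. A seller may thus prefer being last to being second. This is why Lemma 4.1 needs its condition on the sign of the gain.

**An asymmetric equilibrium.** Let $N=3$, $T=1$, $\bar p=1$, $\delta<1$ and $q_1=q_3=\frac12$, so that $P^*_{3,1}=\frac12$. This game is an instance of Varian's model, and we follow [2]. Put $\rho(p)=(1-p)/p$, and specify $R_i(p)=\Pr(p_i>p)$ as follows.

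| Price | $R_1=R_2$ | $R_3$ |
|---|---|---|
| $\frac12\le p\le\frac45$ | $\sqrt{\rho(p)}$ | $\sqrt{\rho(p)}$ |
| $\frac45<p<1$ | $2\rho(p)$ | $\frac12$ |

Seller 3 places her remaining probability $\frac12$ on the price $1$.

Against rivals $j$ and $k$, a price $p\in[\frac12,1)$ earns $\frac p2(1+R_jR_k)$. We have $R_jR_k=\rho$, and hence profit $\frac12$, except for seller 3 on $(\frac45,1)$. She does not use those prices, and they would earn her less because $4\rho^2<\rho$ there. The price $1$ earns $\frac12$ for every seller, and prices outside $[\frac12,1]$ earn less.

The profile is therefore an asymmetric equilibrium in which all three supports begin at $P^*_{3,1}$. It refutes [6, Proposition 3.11], and shows that Proposition 3.5(c) needs some condition on demand.

## 6 Conclusions

Under assumption (1), the equilibrium results for the four markets of [6] follow from one monotonicity lemma and the fact that equilibrium gains vanish. The proofs use the continuation values only through their ordering (5). Every equilibrium pays the option value, and the symmetric equilibrium is the only one when $N=2$ or when $q_1,\dots,q_{N-1},Q_N$ are all positive.

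We have not described all asymmetric equilibria for other non-binary demand distributions. Nor does the argument cover sellers with several units, whose continuation values depend on which rivals sell as well as on how many.

## References

[1] Y. Barut and D. Kovenock. The symmetric multiple prize all-pay auction with complete information. *European Journal of Political Economy*, 14:627–644, 1998.

[2] M. R. Baye, D. Kovenock and C. G. de Vries. It takes two to tango: Equilibria in a model of sales. *Games and Economic Behavior*, 4:493–510, 1992.

[3] M. R. Baye, D. Kovenock and C. G. de Vries. The all-pay auction with complete information. *Economic Theory*, 8:291–305, 1996.

[4] M. R. Baye, J. Morgan and P. Scholten. Price dispersion in the small and in the large: Evidence from an internet price comparison site. *Journal of Industrial Economics*, 52:463–496, 2004.

[5] M. Dudey. Dynamic Edgeworth–Bertrand competition. *Quarterly Journal of Economics*, 107:1461–1477, 1992.

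[6] N. Fadavi. Subgame perfect Nash equilibrium for dynamic pricing competition with finite planning horizon. arXiv:2208.02842, 2022.

[7] A. Ghosh and S. Sarkar. Quality sensitive price competition in spectrum oligopoly. arXiv:1305.3351, 2013.

[8] J. Johnen and D. Ronayne. The only dance in town: Unique equilibrium in a generalized model of price competition. *Journal of Industrial Economics*, 69, 2021.

[9] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[10] V. Martínez-de-Albéniz and K. Talluri. Dynamic price competition with fixed capacities. *Management Science*, 57:1078–1093, 2011.

[11] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139:3921–3927, 2009.

[12] C.-J. Sun. Dynamic price dispersion in Bertrand–Edgeworth competition. *International Journal of Game Theory*, 46, 2017. Earlier version: MPRA Paper 9854.
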